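# Learning Belief Networks under Causal Insufficiency: Percolation Clusters Determine the Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn a belief network for the observed distribution from observational samples and the completed output of the CI algorithm. Each table entry is given a *spread*, which measures how far it is from a product over the hidden parents. The spreads define a site percolation on the confounding graph. Suppose that the CI output has bounded degree and the $n$ observed variables have bounded ranges. Suppose also that, after the spreads are raised to a fixed power below one, all clusters have size at most $M$ except with a sufficiently small inverse-polynomial probability. We then learn the distribution to total variation $\varepsilon$ in time $\exp(\mathrm{poly}(M,\log(n/\varepsilon)))$. Assuming subexponentially secure pseudorandom functions of logarithmic depth, a stretched exponential dependence on the cluster size is necessary on every bounded-degree confounding graph. Under that assumption, every family of such graphs has a sharp threshold in the mean spread for quasi-polynomial learning.

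## 1. Introduction

An expert system built on a belief network needs a graph and the numbers attached to it. Under causal sufficiency the numbers are easy to obtain from a sparse graph, because each table is estimated by counting. When common causes are hidden, the conditional distribution of a variable may depend on every variable that a chain of hidden causes links to it. A sparse graph then no longer gives small tables.

The graphical side of this problem is well understood. The Causal Inference (CI) algorithm of Spirtes, Glymour and Scheines [20] returns a partially oriented graph. Kłopotek [16] asked whether its bidirectional edges indicate all the hidden variables needed to turn it into a belief network, and proposed the CI-to-BN algorithm for the conversion. Zhang [21] completed the orientation rules and proved that this kind of conversion preserves the independencies. For bounded degree, polynomially many independence tests suffice [7].

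The purpose stated in [16], however, is a network that represents the *joint distribution*. Preserving independencies does not ensure this [8], and much less is known about the cost of reaching it.

Bhattacharyya et al. [5] learn efficiently when the graph is known and its confounded components have bounded size. Their bounds are exponential in that size. Hidden variables can make learning cryptographically hard [14, 18]. For noisy local circuits, learnability has been proved at noise rates that make an associated site percolation subcritical [22]. Kumar et al. [17] relate phases of noisy distributions to hardness in a local statistical query model. Low-degree approximations of functions under Gibbs distributions are developed in [6, 9].

This leaves the question of what determines the cost on a given graph, when all the variables may lie in one confounded component. We answer it up to a polynomial in the exponent, with a lower bound that rests on a cryptographic assumption. The relevant quantity is the size of the largest cluster in a percolation that records how hidden causes *interact*. The individual hidden causes may be arbitrarily strong and may have arbitrarily many values. No positivity is assumed, and the learner knows neither a noise model nor the spreads.

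The main difficulty is accuracy. Each conditional distribution is needed to within about $\varepsilon/n$. Decay of correlations localizes it to a ball of logarithmic radius, but on a general sparse graph such a ball may contain all the variables. We show that the conditional distribution is nevertheless close to a polynomial of low degree.

## 2. CI Output and Confounding Clusters

We use the following notions.

**(i)** A *network* has observed variables $X_v$, $v\in V$, where $|V|=n\ge2$, each with at most $q\ge2$ values. It has independent, parentless hidden variables $U_h$ with arbitrary finite ranges. The variable $X_v$ has observed parents $pa(v)$, hidden parents $H(v)$, and a table $K_v(x_v\mid x_{pa(v)},u_{H(v)})$. The graph is acyclic, and $P$ denotes the observed distribution. Hidden variables with parents can be brought into this form [8], and our assumptions then concern the rewritten network. There are no selection variables.

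**(ii)** The *confounding graph* $B$ joins two observed variables if they share a hidden parent. For $Z\subseteq V$, let $\overline Z$ be $Z$ together with its neighbours in $B$. The network has *degree at most $D$* if each observed variable has at most $D$ observed parents, children and $B$-neighbours altogether.

**(iii)** A *spread* for $v$ is a function $s_v(x)\in[0,1]$ for which the table can be written as
$$K_v(x_v\mid x_{pa(v)},u)=c_v\,\ell_v(u_{H(v)})\prod_{h\in H(v)}\varphi_{v,h}(u_h),\qquad 1-s_v(x)\le \ell_v\le 1. \tag{1}$$
Here $c_v$ and $\varphi_{v,h}$ are nonnegative. All of $s_v,c_v,\ell_v,\varphi_{v,h}$ may depend on $x_v$ and $x_{pa(v)}$, but on no other coordinate of $x$.

The value $s_v=1$ is always allowed, and smaller values are often available:

- A variable with at most one hidden parent has spread $0$.
- A noisy-OR variable has spread $0$ whenever it is off.
- An entry that the hidden parents can change by a factor of at most $\Gamma$ has spread $1-1/\Gamma$.

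**(iv)** Fix $0<\alpha<1$. Draw $X\sim P$ and, given $X$, open each $v$ independently with probability $s_v(X)^\alpha$. A *cluster* is a component of the subgraph of $B$ induced by the open vertices. Let $\Lambda_\alpha$ be the size of the largest cluster.

**(v)** The network has *mean spread at most $\theta$* if, in some ordering of $V$,
$$E[s_v(X)\mid s_w(X),\ w\text{ before }v]\le\theta\quad\text{for all }v.$$
It suffices that every table row satisfies $\sum_a K_v(a\mid x_{pa(v)},u)\,s_v(a,x_{pa(v)})\le\theta$.

**(vi)** For a graph $B$, let $M_\theta(B)$ be the median size of the largest cluster when vertices are opened independently with probability $\theta$. Precisely, it is the largest $M$ such that this size is at least $M$ with probability at least $1/2$.

**(vii)** A function of $x$ has *degree at most $k$* if it is a sum of functions of at most $k$ coordinates each. Degrees are subadditive under multiplication. The norm $\|\cdot\|$ is the $\ell^1$ norm.

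By the *completed CI output* we mean the maximally informative partial ancestral graph $\pi$ of the network. Its edges have the forms $\to$, $\leftrightarrow$, $\circ\!\!\to$ and $\circ\!\!-\!\!\circ$. Variables that are adjacent in the network, or in $B$, are adjacent in $\pi$. If $a$ is a parent of $b$ in the network, their edge in $\pi$ has no arrowhead at $a$. We take $\pi$ as given. Obtaining it from data requires the usual faithfulness assumption and reliable tests.

We need two results of Zhang [21, Lemma A.1 and Theorem 2]. An asterisk stands for any edge mark.

- **(Z1)** If $a\;*\!\!\to b\;\circ\!\!-\!\!*\;c$ in $\pi$, then $a\;*\!\!\to c$. If moreover $a\to b$, the edge between $a$ and $c$ is not bidirectional.
- **(Z2)** The $\circ\!\!-\!\!\circ$ edges can be oriented acyclically without unshielded colliders. Doing so and replacing each $\circ\!\!\to$ by $\to$ gives a maximal ancestral graph with the same separations among the observed variables as the network.

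We call (Z2) the CI-to-BN orientation. The components formed by the $\circ\!\!-\!\!\circ$ edges are called *blocks*.

The lower bound, and only the lower bound, uses the following hypothesis.

**Assumption PRF.** There are $c_0>0$ and functions $F_\kappa:\{0,1\}^\lambda\to\{0,1\}$, with random keys $\kappa$ of polynomial length, that have two properties. The value $F_\kappa(z)$ is computed from $(\kappa,z)$ by a circuit of fan-in two and depth $O(\log\lambda)$. For large $\lambda$, no oracle circuit of size $2^{\lambda^{c_0}}$ distinguishes $F_\kappa$ from a random function with advantage $1/10$.

This follows, for example, from subexponential hardness of the decisional Diffie–Hellman problem in the groups used in [19].

## 3. From CI Output and Data to a Belief Network

**Data-to-BN Algorithm**

Input: The completed CI output $\pi$, of degree at most $D$, an integer $k$, and independent samples from $P$.

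Output: A belief network.

- **A)** Order the blocks so that all edges $\to$ and $\circ\!\!\to$ point forward.
- **B)** Split every block of more than $D$ vertices into single vertices, ordered by the CI-to-BN orientation. Call these vertices and the remaining blocks *groups*.
- **C)** For each group and each of its joint values, fit the indicator of that value by least squares. Use all functions of degree at most $k$ in the variables of the earlier groups.
- **D)** Truncate the fitted values to $[-1,1]$. Project the vector of fitted values of each group onto the probability simplex.
- **E)** Build a circuit that samples the groups in turn from these probabilities. Return it as a belief network whose hidden variables are its coins and internal gates.

**End of Data-to-BN**

If a topological order of the network is supplied in place of $\pi$, the groups are the single variables in that order.

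**Theorem.**

**(i)** *For each $0<\alpha<1$ there is a constant $C$ with the following property. Let $D,M\ge1$ and $0<\varepsilon\le1/2$. Suppose that the learner is given the completed CI output and it has degree at most $D$, or is given a topological order of a network of degree at most $D$. Suppose that some choice of spreads satisfies*
$$\Pr(\Lambda_\alpha>M)\le\left(\frac{\varepsilon}{nq^D}\right)^{C}.$$
*Then Data-to-BN, with parameters depending only on $n,q,D,M,\varepsilon,\alpha$, uses at most*
$$\exp\!\big((DM\log(nq/\varepsilon))^{C}\big)$$
*time and samples. With probability at least $9/10$, the observed distribution of its output is within total variation $\varepsilon$ of $P$.*

**(ii)** *Suppose Assumption PRF holds, and fix $\Delta$. There are constants $c>0$, $q_0$ and $D_0$ with the following property. Let $B$ be any graph with $N$ vertices and degree at most $\Delta$, and let $0<\theta\le1$. Then there is a family of networks on one common graph such that:*

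- *there are $N^{O(1)}$ observed variables, each with at most $q_0$ values;*
- *the confounding graph is $B$ together with isolated vertices, and the mean spread is at most $\theta$;*
- *the completed CI output has degree at most $D_0$, and the hidden variables correspond exactly to its bidirectional edges.*

*Any algorithm that learns a belief network for this family to total variation $1/100$, with probability $9/10$, needs time at least*
$$\exp\!\big(M_\theta(B)^{c}\big)/N$$
*once $M_\theta(B)$ is sufficiently large. This holds even if it is given the true graph and may add any hidden variables.*

For a family $\mathcal B$ of graphs of degree at most $\Delta$, put
$$\theta^*=\sup\{\theta\in[0,1]:\ M_\theta(B)\text{ is bounded by a polynomial in }\log|B|\text{ on }\mathcal B\}.$$

**Corollary.** *Fix $q\ge q_0$ and $D\ge D_0$. Consider networks with these bounds on the observed ranges and on the degree of the given CI output. Let their mean spread be at most $\theta$, and let their confounding graph be a member of $\mathcal B$ together with isolated vertices.*

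- *If $\theta<\theta^*$, they can be learned in time $\exp(\log^{O(1)}(n/\varepsilon))$.*
- *If $\theta>\theta^*$ and Assumption PRF holds, they cannot, even for $\varepsilon=1/100$.*

*For the family of all graphs of degree at most $\Delta\ge3$, we have $\theta^*=1/(\Delta-1)$. For the finite subgraphs of $\mathbb Z^d$, $d\ge2$, it is the critical probability of site percolation. In these two cases the lower bound above $\theta^*$ is $\exp(n^{\Omega(1)})$ for infinitely many $n$.*

The proofs occupy the remainder of the section.

### 3.1 Conditional probabilities have low degree

We first record an inhomogeneous form of a classical inequality [10, Theorem 2.38]. Write $\Pr_s$ for the law under which the vertices $w$ are open independently with probabilities $s_w$.

**Lemma 1.** *Every increasing event $E$ satisfies $\Pr_s(E)^\alpha\le\Pr_{s^\alpha}(E)$.*

*Proof.* Condition on one vertex and use induction on the number of vertices. It remains to show, for $0\le a\le b$, that
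$$((1-s)a+sb)^\alpha\le(1-s^\alpha)a^\alpha+s^\alpha b^\alpha .$$
The two sides agree when $s=0$ or $b=a$. For $s>0$, the derivative of the left side in $b$ is at most $\alpha s(sb)^{\alpha-1}$, which is the derivative of the right side. ∎

**Lemma 2.** *Let the network have degree at most $D$, and let $\Pr(\Lambda_\alpha>M)\le\gamma^2$, where $M\ge1$ and $0<\gamma\le1/n$. Put*
$$S=\max\{1+DM,\lceil\log_2(1/\gamma)\rceil\},\qquad J=\lceil(600S^4)^{1/(1-\alpha)}\rceil .$$
*Let $W_0\subseteq V$ be closed under taking observed parents, with $pa(v)\subseteq W_0$ and $v\notin W_0$. Then there are real functions $G(a\mid x_{W_0})$, one for each value $a$ of $X_v$, such that*
$$\|G(\cdot\mid x_{W_0})\|\le2\ \text{ for all }x,\qquad E\,\|G(\cdot\mid X_{W_0})-P(\cdot\mid X_{W_0})\|\le8nJ\gamma .$$
*Their degree is $S^{O(1)}$, with an exponent depending only on $\alpha$.*

The proof combines the disagreement coupling of van den Berg and Maes [4] with a recursion in the spirit of Anand and Jerrum [2]. We compute the posterior exactly on a union of many sampled clusters. A fresh cluster rarely leaves this union, so the remaining correction can be expanded in a rapidly convergent series.

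*Proof.* **Step 1: queries.** Fix a configuration $x$, and set $s_w=0$ outside $W_0$. Discard hidden values of prior probability zero.

We may assume that all $\ell_w$ and $\varphi_{w,h}$ are positive. Indeed, replace each by its maximum with a small $\zeta>0$. The bounds on $\ell_w$ in (1) persist. For small enough $\zeta$, the posterior of $U$ changes by at most $\gamma$ for each of the finitely many $x_{W_0}$ of positive probability.

Multiply the prior of each $U_h$ by its factors $\varphi_{w,h}$, $w\in W_0$, and normalize. This gives a product measure $p$. For $W\subseteq W_0$ and an assignment $\sigma$ to some hidden variables, define
$$\mu_{W,\sigma}(u)\ \propto\ p(u\mid\sigma)\prod_{w\in W}\ell_w(u).$$
A *query* is a triple $Q=(y,W,\sigma)$ with $y\in V$. Its answer is a value of $U_{H(y)}$ drawn under $\mu_{W,\sigma}$, and $\mu_Q$ denotes the law of the answer. The posterior of $U_{H(v)}$ given $x_{W_0}$ corresponds to $Q_0=(v,W_0,\emptyset)$.

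Let $\omega$ be an open set drawn from $\Pr_s$. Let $C_y$ be the component of $y$ in $\omega\cup\{y\}$.

**Step 2: removing one factor.** For $t\in W$ write $\ell_t=1-s_t+s_tr_t$ with $0\le r_t\le1$, taking $r_t=1$ if $s_t=0$. Let $\bar r_t$ be the mean of $r_t$ under $\mu_{W-t,\sigma}$. Since $(1-s_t+s_t\bar r_t)\mu_{W,\sigma}=\ell_t\,\mu_{W-t,\sigma}$, we have
$$\mu_{W,\sigma}=(1-s_t)\mu_{W-t,\sigma}+s_t\nu,\qquad \nu=r_t\,\mu_{W-t,\sigma}+(1-\bar r_t)\mu_{W,\sigma}. \tag{2}$$
A value $\tau$ of $U_{H(t)}$ can be drawn under $\nu$ with at most two queries. Ask $(t,W-t,\sigma)$ and keep the answer with probability $r_t$. Otherwise use the answer to $(t,W,\sigma)$.

The density of $\nu$ with respect to $\mu_{W-t,\sigma}$ depends only on $U_{H(t)}$. Hence $\nu$ conditioned on $\tau$ is $\mu_{W-t,\sigma\cup\tau}$.

To *process* $t$ means to replace the state $(W,\sigma)$ by $(W-t,\sigma)$ if $t$ is closed, and by $(W-t,\sigma\cup\tau)$ if $t$ is open. By (2), processing a vertex whose status has not yet been examined leaves the measure unchanged on average.

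**Step 3: the effect of one factor.** Fix a query $(y,W,\sigma)$ and a vertex $w\in W$. We define two runs. Run 1 first processes $w$ as open, and run 0 first processes it as closed. Each run then repeatedly processes the first remaining vertex of $W$ that is adjacent in $B$ to $w$ or to a processed open vertex. When none remains, the run asks the query at $y$ in its current state and returns the answer.

For fixed $\omega$, let $d_w$ be the output law of run 1 minus that of run 0. It does not depend on the status of $w$ in $\omega$. Step 2 gives
$$\mu_{(y,W,\sigma)}-\mu_{(y,W-w,\sigma)}=s_wE[d_w]=E[1_{w\in\omega}\,d_w]. \tag{3}$$

Suppose $w\in\omega$, and let $Z$ be its component in $\omega\cap W$. Both runs end with the factor set $W\setminus\overline Z$. They assign only hidden parents of $Z$, and these occur in no remaining factor. If $y\notin\overline Z$, none of them is a parent of $y$ either. Since $p$ is a product measure, $d_w=0$ in that case.

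Thus only $w\in C_y$ contributes to (3). For such an open $w$ we have $Z\subseteq C_y$. The runs then depend on $\omega$ only through $\omega\cap C_y$, and each asks at most $2|C_y|+1$ queries.

Now take any set $R$ containing $y$. Add the factors of $W\setminus R$ to $W\cap R$ one at a time, in a fixed order, and apply (3) to each addition. This yields
$$\mu_Q=\mu_{(y,W\cap R,\sigma)}+E\sum_{w\in(C_y\cap W)\setminus R}d_w, \tag{4}$$
where $d_w$ is formed with the factor set present just after $w$ is added. Every $w$ in this sum differs from $y$, so it is automatically open.

**Step 4: choosing $R$.** Let $R$ be the union of $J$ copies of $C_y$, independent of each other and of $\omega$. Put
$$a=2SJ^\alpha,\qquad L=7aS .$$
Let $\mathcal O$ be the event that $|R|\le L$ and that all $J+1$ components have at most $S$ vertices.

Suppose that $\mathcal O$ holds and $C_y\not\subseteq R$. Then the union of all $J+1$ components has at most $L+S$ vertices, and $C_y$ contains a vertex belonging to none of the others. Whenever the union is this small, at most $L+S$ of the components can contain such a vertex. By exchangeability, **for every $x$**,
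$$\Pr(\mathcal O,\ C_y\not\subseteq R)\le\frac{L+S}{J+1}\le16S^2J^{\alpha-1}\le\frac1{36S^2}. \tag{5}$$

Call $x$ *good* if $\Pr(\Lambda_\alpha>M\mid X=x)\le\gamma$. By Markov's inequality, $X$ is good with probability at least $1-\gamma$.

Let $x$ be good. Forcing $y$ open joins at most $D$ clusters, so $|C_y|>S$ has probability at most $\gamma$ under $\Pr_{s^\alpha}$, and hence also under $\Pr_s$. Put $p_w=\Pr_s(w\in C_y)$. Lemma 1 gives
$$\sum_w p_w^\alpha\le E_{s^\alpha}|C_y|\le S+n\gamma\le2S .$$
The set $F=\{w:p_w\ge1/J\}$ therefore has at most $a$ elements, and
$$\Pr\nolimits_s(C_y\not\subseteq F)\le\sum_{w\notin F}p_w\le2SJ^{\alpha-1}=a/J .$$
The number of the $J$ copies that leave $F$ is binomial with mean at most $a$. By the Chernoff bound it exceeds $6a$ with probability at most $2^{-6a}\le\gamma$. If it does not, and all copies have size at most $S$, then $|R|\le a+6aS\le L$. Consequently
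$$\Pr(\mathcal O^c)\le(J+2)\gamma\qquad\text{for good }x. \tag{6}$$

**Step 5: a contraction.** Let $m=(m_Q)$ be a family of signed measures, each on the answers consistent with its query. Write $\|m\|=\max_Q\|m_Q\|$.

A run can be evaluated with $m$ in place of $\mu$. To do so, sum over its possible histories, multiplying the weights of the answers by the probabilities of the decisions to keep or reject them. This defines $d_w[m]$.

On $\mathcal O$ a run asks at most $3S$ queries. If $\|m\|\le\eta:=1+1/(3S)$, its output has norm at most $\eta^{3S}<3$. Replacing the answer laws one query at a time shows that the output is $9S$-Lipschitz in $m$ on this ball. Define
$$b_Q=E\big[1_{\mathcal O}\,\mu_{(y,W\cap R,\sigma)}\big],\qquad \Phi[m]_Q=E\Big[1_{\mathcal O}\sum_{w\in(C_y\cap W)\setminus R}d_w[m]\Big].$$
The sum involves at most $2S$ runs and is empty unless $C_y\not\subseteq R$. By (5), for every $x$ and all $m,m'$ in the ball,
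$$\|\Phi[m]\|\le\frac1{6S},\qquad \|\Phi[m]-\Phi[m']\|\le\tfrac12\|m-m'\|. \tag{7}$$
For good $x$, (4) and (6) give
$$\|\mu-b-\Phi[\mu]\|\le(2n+1)(J+2)\gamma. \tag{8}$$

Solve the equation $m(z)=b+z\,\Phi[m(z)]$ in formal power series $m(z)=\sum_j m_jz^j$, by iterating from zero. Each coefficient stabilizes after finitely many iterations.

Measure a series by $\max_Q\sum_j2^j\|m_{j,Q}\|$. The weighted sum of absolute coefficients is submultiplicative, so the proof of the first bound in (7) applies to this norm too. Every iterate therefore has norm at most $1+2/(6S)=\eta$, and so does the solution.

It follows that $m(1)$ converges absolutely and satisfies $m(1)=b+\Phi[m(1)]$. By (7) and (8), for good $x$,
$$\|m(1)-\mu\|\le2(2n+1)(J+2)\gamma .$$
Put $g=\sum_{j\le S}m_{j,Q_0}$. For every $x$, we have $\|g\|\le2$ and $\|g-m(1)_{Q_0}\|\le2\cdot2^{-S}\le2\gamma$.

**Step 6: the degree.** Write the expectations defining $b$ and $\Phi$ as finite sums over the values of $\omega\cap C_y$ and of the $J$ copies allowed by $\mathcal O$. Neither this index set nor the set of formal histories depends on $x$.

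In one summand, $x$ enters directly in three places: the probability of these values, the measure $\mu_{(y,W\cap R,\sigma)}$, and the functions $r_t$. All three depend only on the coordinates in $\overline{R\cup C_y}$ and their observed parents. There are at most $k_0=(D+1)^2(L+S)$ such coordinates.

Thus $m_0$ has degree at most $k_0$. For $j\ge1$, every term of $m_j$ is a function of at most $k_0$ coordinates times at most $3S$ earlier coefficients, whose indices sum to $j-1$. By induction,
$$\deg m_j\le k_0+k_0\big(3S+3S(j-1)\big)=k_0(1+3Sj).$$
Hence $g$ has degree $S^{O(1)}$. It involves only $x_{W_0}$, because $W_0$ is closed under observed parents.

Finally, put $G(\cdot\mid x_{W_0})=\sum_\tau g(\tau)K_v(\cdot\mid x_{pa(v)},\tau)$. This adds at most $D$ to the degree and does not increase norms. Including the perturbation of Step 1, the error is at most $2(2n+1)(J+2)\gamma+3\gamma$ for good $x$. It is at most $3$ for other $x$. Its expectation is therefore at most $8nJ\gamma$. ∎

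### 3.2 Proof of claim (i)

**The order of the groups.** Ordering the blocks is a known device [13], and we verify the properties that we need.

Suppose $a\;*\!\!\to b$. Applying (Z1) along paths of $\circ\!\!-\!\!\circ$ edges shows that $a$ lies outside the block of $b$ and has an edge into every vertex of that block.

Either all these edges are bidirectional or none is. To see this, let $a\leftrightarrow b\;\circ\!\!-\!\!\circ\;c$. The edge $a\to c$ would contradict the second part of (Z1). The edge $a\;\circ\!\!\to c$ would force $b\;*\!\!\to c$ by the first part.

Consequently, if $a\to b$ or $a\;\circ\!\!\to b$, then $a$ is a parent of the whole block of $b$ in the graph of (Z2). That graph is acyclic, so step A is possible. Each directed edge of the true network lies within a block or points forward. Every initial union of blocks is therefore closed under observed parents.

No arrowhead can point into a block of more than $D$ vertices, since its other endpoint would have degree above $D$. In the graph of (Z2), a vertex of such a block thus has no bidirectional edges, and its parents separate it from its other predecessors. Its conditional distribution given the earlier groups has degree at most $D$.

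**Approximating the remaining groups.** We may assume $D,M\le n$. Put $A=nq^D/\varepsilon$ and $\gamma=A^{-C_1}$. For a sufficiently large $C_1=C_1(\alpha)$, the error $\beta=8nJ\gamma$ in Lemma 2 is at most $A^{-20}$. The hypothesis of the lemma holds if $C\ge2C_1$.

Order a remaining group according to the true network. The learner need not know this order. The conditional law of the group is a product of at most $D$ conditional laws $P_j$, and Lemma 2 approximates each by some $G_j$. We have
$$\prod_jG_j-\prod_jP_j=\sum_j\Big(\prod_{i<j}P_i\Big)(G_j-P_j)\Big(\prod_{i>j}G_i\Big).$$
The expected $\ell^1$ norm of this difference is at most $D2^D\beta$, and its norm never exceeds $2^D+1$. Its expected squared Euclidean norm is thus at most $2D4^D\beta$. Choose $k=DS^{O(1)}$ to bound the degree of $\prod_jG_j$. The same argument covers the single-variable groups of a given topological order.

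**Regression.** We use [11, Theorem 11.3]. For a response in $[0,1]$, truncated least squares from $t$ samples, over a linear space of dimension $d$, has expected squared error at most
$$O\big(d(1+\log t)/t\big)+8\cdot(\text{least squared error attainable in the space}).$$
Here $d\le(nq+1)^k$, and projection onto the simplex does not increase Euclidean error. With $t=(dA)^{O(1)}$, the expected squared Euclidean error of each group is at most $\varepsilon^2/(100n^2q^D)$. Its expected $\ell^1$ error is then at most $\varepsilon/(10n)$.

Couple the true and learned distributions group by group. Their total variation distance is at most half the sum of the $\ell^1$ errors averaged under $P$, so its expectation is at most $\varepsilon/20$. With probability at least $9/10$ it is at most $\varepsilon/2$. Rounding the probabilities for the circuit costs at most another $\varepsilon/2$.

All computations take time polynomial in $d$, $t$ and $A$. Since $S=O(DM\log(nq/\varepsilon))$, this proves claim (i). ∎

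### 3.3 Proof of claim (ii)

We run a branching program along a cluster, masked by Kilian's randomization [15]. The use of pseudorandom functions against learners of distributions goes back to [14].

**The program.** Let the key have $r$ bits. By Barrington's theorem [3], there are $p=\lambda^{O(1)}$ elements $g_1,\dots,g_p$ of the symmetric group $S_5$, each determined by one bit of $(\kappa,z)$, with the following property. Their product is the identity if $F_\kappa(z)=0$, and is a fixed 5-cycle otherwise. Write $g_i=g_i(z,\kappa_{j_i})$, allowing the key bit to be ignored.

Put $M=M_\theta(B)$ and $\lambda=\lfloor M^{c_1}\rfloor$, with $c_1>0$ small enough that $10pr\le M$.

**Placing the program.** Label each vertex $v$ of $B$ with a key position $j(v)$. For an open set $\omega$, take its first largest cluster and a depth-first spanning tree of that cluster. Call $\omega$ *usable* if the tree has at least $M$ vertices and its preorder list contains a subsequence $v_1,\dots,v_p$ with $j(v_i)=j_i$.

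For independent uniform labels, the expected length of list needed to find this subsequence is $pr$. By Markov's inequality, a list of length $M$ suffices with probability at least $9/10$. We can therefore fix the labels so that percolation at $\theta$ is usable with probability at least $0.45$.

For usable $\omega$, let $t_1,\dots,t_l$ be the cyclic depth-first tour of the tree. It traverses each tree edge once in each direction. Give the first visit to $v_i$ the element $g_i$, and give all other visits the identity. Call these elements $a_1,\dots,a_l$. Their product is $g_1\cdots g_p$.

**The network.** The observed roots are the uniform bits of $z$ and independent flags $\omega_v$, each equal to $1$ with probability $\theta$. Each edge $vw$ of $B$ carries one hidden variable $(U_{vw},U_{wv})$, uniform on $S_5^2$. Visit $i$ of the tour emits
$$e_i=U_{t_{i-1}t_i}^{-1}\;a_i\;U_{t_it_{i+1}},$$
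with indices taken cyclically. The observed variable $Y_v$ lists the at most $\Delta$ elements emitted at $v$. It is empty if $v$ is outside the tree or $\omega$ is not usable.

The only observed parent of $Y_v$ is a control variable $I_v$. It contains the flag of $v$, the pairs of incident edges used at the visits to $v$, and the two elements to be used at the first visit according to the value of $\kappa_{j(v)}$. It has boundedly many values. The bit $\kappa_{j(v)}$ is built into the table of $Y_v$.

The controls are computed from $(\omega,z)$ by a circuit of size $N^{O(1)}$ with bounded fan-in and fan-out. This circuit does not depend on the key, and all its gates are observed variables.

When the flag in $I_v$ is zero, the table of $Y_v$ ignores the hidden variables. The flag is therefore a spread for $Y_v$, and all other variables have spread $0$. The flags are independent, so the mean spread is at most $\theta$.

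Represent the hidden variables by bidirectional edges. These join only the $Y_v$, which have no children. The resulting graph is therefore ancestral, and it has no inducing path with an interior vertex. Thus $\pi$ has the same adjacencies and has bounded degree. The unshielded colliders in $I_v\to Y_v\leftrightarrow Y_w\leftarrow I_w$ make every edge of $B$ bidirectional in $\pi$, and no other edge is bidirectional.

**Simulation and decoding.** Put $R_0=U_{t_lt_1}$. Given $\omega$, $z$ and $R_0$, the elements $e_1,\dots,e_{l-1}$ are independent and uniform, since each contains a new uniform factor. Moreover,
$$e_1\cdots e_l=R_0^{-1}(g_1\cdots g_p)R_0 .$$
A sample from the network can thus be simulated using the single oracle value $F_\kappa(z)$. Conversely, when $\omega$ is usable, that value is recovered from the sample by testing whether $e_1\cdots e_l$ is the identity.

**The distinguisher.** Suppose a learner runs in time $T$. We may assume $T\le2^{\lambda/2}$, since otherwise the claim holds. Given an oracle, simulate the learner's samples, run it, and draw one sample from the network that it returns.

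If the sampled $\omega$ is usable and the sampled $z$ has not been queried, decode a bit, using $0$ for a malformed sample. Accept exactly when this bit equals the oracle value at $z$. In all other cases accept with probability $1/2$.

For a random function, the acceptance probability is $1/2$. For $F_\kappa$, a sample from the true network would be accepted with probability at least
$$\tfrac12+0.225\,(1-T2^{-\lambda})\ge0.72 .$$
The learned network therefore gives acceptance probability at least $0.9\cdot0.71>0.63$. Finite precision in sampling changes this negligibly.

The distinguisher has size $(TN)^{O(1)}$. Assumption PRF implies $(TN)^{O(1)}\ge2^{\lambda^{c_0}}$, which proves claim (ii). ∎

### 3.4 Proof of the Corollary

Let $\theta<\theta'<\theta^*$, and choose $\alpha<1$ with $\theta^\alpha\le\theta'$. Reveal the spreads and the open vertices in the order of definition (v). By Jensen's inequality, each vertex is open with conditional probability at most $\theta^\alpha$. The open set is therefore stochastically dominated by independent percolation at $\theta'$.

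We pass from the median to the tail as in [12]. Put $M'=M_{\theta'}(B)+1$. A connected set of $j\Delta M'$ vertices contains $j$ disjoint connected sets of at least $M'$ vertices. To find them, root a spanning tree and repeatedly remove a lowest subtree with at least $M'$ vertices. Each removed subtree has at most $\Delta M'$ vertices.

The van den Berg–Kesten inequality [10] bounds the probability that increasing events occur disjointly by the product of their probabilities. It gives
$$\Pr(\Lambda_\alpha>j\Delta M')\le2^{-j}.$$
Take $j=O(\log(n/\varepsilon))$ and apply claim (i).

If $\theta>\theta^*$, then $M_\theta(B)$ exceeds every polynomial in $\log|B|$ along some sequence in $\mathcal B$. Since $n=|B|^{O(1)}$, claim (ii) excludes quasi-polynomial time.

It remains to identify the two thresholds. If $\theta(\Delta-1)<1$, exploration of a cluster is dominated, after its first step, by a subcritical branching process with bounded offspring. Hence $M_\theta(B)=O(\log|B|)$.

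If $\theta(\Delta-1)>1$, take the complete $(\Delta-1)$-ary tree of depth $2h$. By the second moment bound for branching processes, each subtree rooted at depth $h$ contains a cluster of size $\Omega((\theta(\Delta-1))^h)$ with probability bounded away from zero. These subtrees are independent, so $M_\theta(B)=|B|^{\Omega(1)}$.

On $\mathbb Z^d$, the radius of a subcritical cluster has an exponential tail [1, 10], so $M_\theta(B)=O(\log^d|B|)$. Above the critical probability, an infinite cluster meets the box of radius $h$ with probability tending to one. The box of radius $2h$ then contains a cluster of at least $h$ vertices. ∎

## 4. Summary and Outlook

We have given an algorithm that turns the completed CI output and observational data into a belief network for the joint distribution. For bounded degree and bounded observed ranges, its cost is controlled by the percolation clusters of the spreads, even when the confounded components are much larger. Under Assumption PRF, this dependence cannot be removed on any bounded-degree confounding graph. In particular, the bidirectional edges may locate every hidden variable correctly while the distribution remains hard to learn.

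The results have some limits. The learned network contains auxiliary hidden variables. It supports sampling and evaluation of complete configurations, but we do not claim efficient propagation of arbitrary evidence. The hard networks use deterministic tables, and they satisfy the mean spread condition (v) but not its stronger form for every table row. The Corollary makes no claim at $\theta=\theta^*$.

Two questions remain open here. Can quasi-polynomial time be improved to polynomial time when the clusters have logarithmic size? And can the spread be replaced by an information contraction coefficient of the tables? The latter would require cancellations between paths, which the proof of Lemma 2 does not use.

## References

1. M. Aizenman, D. J. Barsky. Sharpness of the phase transition in percolation models. *Comm. Math. Phys.* 108, 1987.
2. K. Anand, M. Jerrum. Perfect sampling in infinite spin systems via strong spatial mixing. *SIAM J. Comput.* 51, 2022.
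3. D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. System Sci.* 38, 1989.
4. J. van den Berg, C. Maes. Disagreement percolation in the study of Markov fields. *Ann. Probab.* 22, 1994.
5. A. Bhattacharyya, S. Gayen, S. Kandasamy, V. Raval, N. V. Vinodchandran. Efficient inference of interventional distributions. arXiv:2107.11712.
6. G. Chandrasekaran, J. Gaitonde, A. Moitra, A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109.
7. T. Claassen, J. M. Mooij, T. Heskes. Learning sparse causal models is not NP-hard. *UAI*, 2013.
8. R. J. Evans. Graphs for margins of Bayesian networks. *Scand. J. Statist.* 43, 2016.
9. W. Feng, X. Yang, Y. Yu, Y. Zhang. Learning AC⁰ under locally sampleable graphical models. arXiv:2607.08303.
10. G. Grimmett. *Percolation*, 2nd ed. Springer, 1999.
11. L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
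12. T. Hutchcroft. Power-law bounds for critical long-range percolation below the upper-critical dimension. *Probab. Theory Related Fields* 181, 2021.
13. A. Jaber, J. Zhang, E. Bareinboim. Causal identification under Markov equivalence. *UAI*, 2018.
14. M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.
15. J. Kilian. Founding cryptography on oblivious transfer. *STOC*, 1988.
16. M. A. Kłopotek. Learning belief network structure from data under causal insufficiency. arXiv, May 2017.
17. T. A. Kumar, Y. Zou, A.-R. Negari, R. G. Melko, T. H. Hsieh. Unlearnable phases of matter. arXiv:2602.11262.
18. E. Mossel, S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.* 16, 2006.
19. M. Naor, O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *J. ACM* 51, 2004.
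20. P. Spirtes, C. Glymour, R. Scheines. *Causation, Prediction, and Search*. Springer, 1993.
21. J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172, 2008.
22. Absence and presence of noise-robust quantum learning advantage. arXiv:2612.11662.
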